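# Limits of Bootstrap Accuracy for Autoregressions with Summable Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately the distribution of empirical autocovariances and autocorrelations can be estimated from $T$ observations of a causal autoregression with i.i.d. innovations, if the coefficients are only known to be absolutely summable. For innovations from one fixed normal mixture we prove two lower bounds. The residual bootstrap converges arbitrarily slowly, for every data-dependent order between a diverging lower bound and $o(T^{1/3})$. Moreover, no procedure at all attains a prescribed rate faster than $(\log T/T)^{1/3}$. Both bounds hold in the minimax sense and for a fixed process with Baire-generic coefficients. For sub-Gaussian innovations with nonconstant square we construct a procedure which attains the rate $(\log^2T/T)^{1/3}$, uniformly over bounded nondegenerate classes. On all sufficiently large such classes the optimal exponent is therefore $1/3$.

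## 1. Introduction

Let $X=(X_t:t\in\mathbb Z)$ be the stationary solution of
$$X_t=\sum_{j=1}^\infty a_jX_{t-j}+\varepsilon_t \tag{1.1}$$
under the two assumptions of Kreiss (1997).

**(A1)** The $\varepsilon_t$ are i.i.d. with distribution $F$, mean zero and variance $\sigma^2\in(0,\infty)$.

**(A2)** The $a_j$ are absolutely summable, and $1-\sum_ja_jz^j$ has no zero in the closed unit disc.

By Wiener's lemma, $X_t=\sum_{j\ge0}\alpha_j\varepsilon_{t-j}$, where $\alpha(z)=(1-\sum_j a_jz^j)^{-1}$ ranges over
$$\Theta=\{\alpha\in\ell_1:\ \alpha_0=1,\ \alpha(z)\ne0\text{ for }|z|\le1\}.$$
We give $\Theta$ the $\ell_1$-topology. Write $\gamma(h)$ and $r_h$ for the autocovariances and autocorrelations. Put $\hat\gamma(h)=T^{-1}\sum_{t=1}^{T-h}X_tX_{t+h}$ and $\hat r_h=\hat\gamma(h)/\hat\gamma(0)$, with $0/0=0$. For fixed $K\ge1$ we want to estimate
$$\mu_T=\mathcal L\big(\sqrt T(\hat\gamma(h)-\gamma(h))_{h=0}^K\big),\qquad \nu_T=\mathcal L\big(\sqrt T(\hat r_h-r_h)_{h=1}^K\big).$$

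Kreiss (1997, Theorem 3.1) showed that, given eight moments, the residual bootstrap estimates $\mu_T$ with error $o_P(1)$ in Mallows' metric $d_2$. He deduced consistency for $\nu_T$. His result allows a data-dependent order and needs no rate of decay for the $a_j$.

We ask how far this $o_P(1)$ can be improved without adding such a rate. For the residual bootstrap it cannot be improved at all. With sub-Gaussian innovations, another procedure improves it to $T^{-1/3}$, up to a logarithm, and no procedure has a better exponent.

Later work on the autoregressive sieve, such as Bühlmann (1997), Choi and Hall (2000) and Kreiss, Paparoditis and Politis (2011), imposes rates of decay on the coefficients. So does the second-order wild bootstrap of Zhang, Paparoditis and Politis (2021), through its dependence conditions.

The closest lower bounds known to us concern the sample mean. Pötscher (2002) showed that estimation of the spectral density at zero is ill-posed over commonly used classes. Cai, Lu and Zhang (2026) give examples of slow convergence for studentized sums. In view of Pötscher's result one might expect that (A2) permits no uniform rate here either. This expectation turns out to be wrong.

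Bickel and Bühlmann (1997) discovered that the closure of the linear processes contains sums of independent processes. We use the underlying device, coefficients at remote lags, in both lower bounds. Our first bound combines it with the observation of Kreiss, Paparoditis and Politis (2011) that the sieve imitates a companion autoregression.

The second bound uses a truncated second moment argument with a sparse prior. That argument and the search over sparse vectors in our estimator have counterparts in sparse principal component detection, cf. Berthet and Rigollet (2013). For thresholding of autocovariances see Xiao and Wu (2012).

Section 2 defines the procedures. Section 3 treats the residual bootstrap, Section 4 arbitrary procedures and Section 5 the new proposal. Auxiliary results and proofs are collected in Section 6.

## 2. The Bootstrap Procedures

A *procedure* is any sequence of random probability measures computed from $X_{1-T},\dots,X_T$. The initial stretch accommodates the starting values of the residual bootstrap. Our own proposal uses only $X_1,\dots,X_T$.

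**The residual bootstrap.** Choose a possibly data-dependent order $P$ such that

**(A3′)** $p_{\min}\le P\le p_{\max}$, with deterministic bounds $p_{\min}\to\infty$ and $p_{\max}=o(T^{1/3})$.

This is weaker than assumption (A3) of Kreiss (1997). Regress $X_t$ on $X_{t-1},\dots,X_{t-P}$, $1\le t\le T$, by least squares. Let $X^*$ be the stationary autoregression with the fitted coefficients and i.i.d. innovations drawn from the centered residuals. Denote by $\mu_T^*$ and $\nu_T^*$ the laws $\mu_T$ and $\nu_T$ of $X^*$. They may be defined arbitrarily if the fit is not unique or not causal.

**A proposal based on fourth cumulants.** We first estimate $T^{-1}\operatorname{Var}(\sum_{t=1}^TX_t^2)$ for a linear process, not necessarily invertible, with
$$\|\alpha\|_1\le L,\qquad E\exp(\varepsilon_1^2/L)\le2. \tag{2.1}$$
Let $m=6^J$ be the largest power of $6$ not exceeding $(T/\log^2T)^{1/3}$. Put $N=T-\lceil T/m\rceil$ and $\mathbf X=(X_1,\dots,X_N)$.

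*Step 1.* Let $\Gamma=E\mathbf X^{\otimes2}$ and $\Lambda=E\mathbf X^{\otimes3}$. Estimate each entry by averaging the corresponding product over all its time shifts inside $\{1,\dots,T\}$. Soft-threshold an average of $n'$ terms at $C_0\sqrt{\log T/n'}$, where $C_0=C_0(L)$ is fixed in Section 6.4. Call the results $\tilde\Gamma$ and $\tilde\Lambda$.

*Step 2.* For a function $\varphi$ on $\{j:|j|<N\}$ put $\varphi_u=(\varphi(t-u))_{t=1}^N$, and define an operator on $\mathbb R^N\otimes\mathbb R^N$ by
$$M(\varphi)=\sum_{u=1}^N(\varphi_u\otimes\varphi_u)(\varphi_u\otimes\varphi_u)^\top .$$
A *skeleton* is a family $(\varphi^i:1\le i<2^{J+1})$ of such functions with values in $T^{-1}\mathbb Z$, subject to the following restriction. For $2^l\le i<2^{l+1}$, the function $\varphi^i$ has at most $m6^{-l}$ nonzero values and $\|\varphi^i\|_1\le2L2^{-l}$. To each skeleton attach
$$G_l=\omega_l\sum_{2^l\le i<2^{l+1}}M(\varphi^i),\qquad \omega_l=\frac{m(8/3)^l}{24L^4},\qquad \Pi=I-\Big(I+\sum_{l=0}^JG_l\Big)^{-1}. \tag{2.2}$$

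*Step 3.* Regard $\Pi$ as a tensor with four indices, let $\operatorname{sym}\Pi$ be its symmetrization, and put
$$\Phi(\Pi)=\big\langle\operatorname{sym}\Pi,\ \mathbf X^{\otimes4}-6\tilde\Gamma\otimes\mathbf X^{\otimes2}-4\tilde\Lambda\otimes\mathbf X+3\tilde\Gamma\otimes\tilde\Gamma\big\rangle. \tag{2.3}$$
Let $\hat\Pi$ maximize $|\Phi(\Pi)|$ over the finitely many skeletons. With $\|\cdot\|_F$ the Frobenius norm, the estimator is
$$\hat v=N^{-1}\big(2\|\tilde\Gamma\|_F^2+\Phi(\hat\Pi)\big).$$

*Step 4.* Let $e_0,\dots,e_K$ be the unit vectors, $c^{(0)}=e_0$ and $c^{(h)}=e_0+e_h$ for $h\geq1$. For each $c=c^{(h)}+c^{(h')}$, $h\le h'$, the Fejér–Riesz theorem gives real $b_0,\dots,b_K$ with $\sum_kc_k\cos kx=|\sum_jb_je^{ijx}|^2$. Apply Steps 1–3 to the series $\sum_jb_jX_{t-j}$, $K<t\le T$, with $L$ replaced by $L\|b\|_1$. Call the result $\hat v_c$.

Let $\hat V$ be the unique symmetric matrix with $c^\top\hat Vc=\hat v_c$ for all these $c$. If it is not positive definite, replace it by $I$. Finally put $\hat H=\hat\gamma(0)^{-1}(-\hat r\mid I_K)$, or $\hat H=0$ if $\hat\gamma(0)=0$, and
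$$\hat\mu_T=\mathcal N(0,\hat V),\qquad\hat\nu_T=\mathcal N(0,\hat H\hat V\hat H^\top). \tag{2.4}$$

## 3. Accuracy of the Residual Bootstrap

All our lower bounds use the single innovation law
$$F_0=\tfrac12\mathcal N(-1,1)+\tfrac12\mathcal N(1,1).$$
It is symmetric, smooth and sub-Gaussian, with variance $2$ and fourth cumulant $-2$. A property holds for *generic* $\alpha$ if it holds on a dense $G_\delta$ subset of $\Theta$.

**Theorem 3.1** *Let $F=F_0$, and fix any rule for the order satisfying (A3′).*

*(i) For each nonempty open $\mathcal O\subset\Theta$ there is $c_*>0$ such that*
$$\sup_{\alpha\in\mathcal O}\mathbb P_\alpha\{d_2(\mu_T^*,\mu_T)\ge c_*\}\to1.$$

*(ii) For each positive sequence $\epsilon_T\to0$ and generic $\alpha$, the error $d_2(\mu_T^*,\mu_T)$ is not $O_P(\epsilon_T)$.*

*Both assertions also hold for $d_2(\nu_T^*,\nu_T)$.*

Thus no rate can be inserted into Theorem 3.1 of Kreiss (1997), however the order is selected.

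## 4. A Lower Bound for Arbitrary Procedures

For laws on the real line put
$$d_*(\lambda,\lambda')=\Big|\int e^{-x^2/2}\,(\lambda-\lambda')(dx)\Big|.$$
Then $d_*\le d_1\le d_2$, and $d_*$ is at most twice the Kolmogorov distance. The following result therefore applies to all these metrics.

**Theorem 4.1** *Let $F=F_0$ and $\rho_T=(\log T/T)^{1/3}$. Let $\lambda_T$ be the law of $\sqrt T(\hat\gamma(0)-\gamma(0))$, or of $\sqrt T(\hat r_h-r_h)$ for a fixed $h\ge1$.*

*(i) For each nonempty open $\mathcal O\subset\Theta$ there is $c_*>0$ such that*
$$\liminf_{T\to\infty}\ \inf_{\hat\lambda_T}\ \sup_{\alpha\in\mathcal O}\mathbb P_\alpha\{d_*(\hat\lambda_T,\lambda_T)\ge c_*\rho_T\}\ge\tfrac12 ,$$
*where the infimum is over all procedures.*

*(ii) For each procedure, each positive sequence $\epsilon_T=o(\rho_T)$ and generic $\alpha$, the error $d_*(\hat\lambda_T,\lambda_T)$ is not $O_P(\epsilon_T)$.*

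**Remark.** The theorem covers wild, block and frequency domain bootstraps as well as subsampling, even if $F_0$ is known. In (ii) the process does not vary with $T$.

**Remark.** The limit law of $\hat r_h$ does not involve the fourth cumulant of the innovations. Nevertheless this cumulant causes the bound. We plant two remote groups of $m$ coefficients of size $1/m$, with opposite signs. They change the cumulant term in the finite sample variance by an amount of order $1/m$. They cannot be detected when $m^3$ is a large multiple of $T/\log T$.

## 5. Accuracy of the New Proposal

Let $\mathcal P(L)$ consist of the processes satisfying (A1), (A2), (2.1) and
$$1+\sum_j|a_j|\le L,\qquad\sigma^2\ge1/L,\qquad\operatorname{Var}(\varepsilon_1^2)\ge1/L.$$
The lags at which the coefficients sit are unrestricted.

**Theorem 5.1** *There is $C=C(L,K)$ such that the procedure (2.4) satisfies*
$$\sup_{\mathcal P(L)}\mathbb P\Big\{d_2(\hat\mu_T,\mu_T)+d_2(\hat\nu_T,\nu_T)>C\Big(\frac{\log^2T}T\Big)^{1/3}\Big\}\to0 .$$
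*The same bound holds for the Kolmogorov distance of each one-dimensional marginal.*

For $L\ge10$, the class $\mathcal P(L)$ contains all processes with $F=F_0$ and $\alpha$ near $1$. Hence Theorems 4.1 and 5.1 give the first part of the following corollary.

**Corollary 5.2** *(i) For $L\ge10$, the minimax rate in probability for estimating $\mu_T$ or $\nu_T$ in $d_2$ over $\mathcal P(L)$ lies between $(\log T/T)^{1/3}$ and $(\log^2T/T)^{1/3}$.*

*(ii) For each sequence $C_T\to\infty$ there is a single procedure whose $d_2$-error is $O_P(C_T(\log^2T/T)^{1/3})$ for every process satisfying (A1) and (A2) with sub-Gaussian innovations and $\operatorname{Var}(\varepsilon_1^2)>0$.*

**Proof of (ii):** The classes $\mathcal P(L)$ increase and exhaust these processes. Let $L=L_T\to\infty$ so slowly that, eventually, the constant in Theorem 5.1 is below $C_T$ and the probability there is below $1/L_T$. ∎

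**Remark.** A factor $(\log T)^{1/3}$ separates the two bounds. The lower bound holds a fortiori for classes defined by eight moments, but we prove the upper bound only for sub-Gaussian innovations. Step 3 is an exhaustive search, so the proposal shows what is attainable and is not a practical algorithm. All results concern unstudentized statistics.

## 6. Auxiliary Results and Proofs

Throughout, $T$ is large and $\kappa=E\varepsilon_1^4-3\sigma^4$. Constants $C$ depend only on $K$ and on the bounds assumed for the process.

### 6.1 Variances and normal approximation

Put $v_s=(\alpha_{t-s})_{t=1}^T$, with $\alpha_j=0$ for $j<0$. Let $V_T$ be the covariance matrix of $\sqrt T(\hat\gamma(h))_{h=0}^K$. For $c\in\mathbb R^{K+1}$ let $B$ be the symmetric matrix of the quadratic form $Tc^\top\hat\gamma$. With $\Gamma$ the covariance matrix of $X_1,\dots,X_T$, we have
$$c^\top V_Tc=\frac2T\operatorname{tr}(B\Gamma)^2+\frac\kappa T\sum_s(v_s^\top Bv_s)^2. \tag{6.1}$$
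Equivalently, with $A_{su}=v_s^\top Bv_u$,
$$Tc^\top V_Tc=2\sigma^4\sum_{s\ne u}A_{su}^2+\operatorname{Var}(\varepsilon_1^2)\sum_sA_{ss}^2.$$
On $\mathcal P(L)$ we have $1/L\le|\alpha(z)|\le L$ for $|z|=1$, so $\|A\|_F$ is comparable to $\|B\|_F$. Hence $C^{-1}I\le V_T\le CI$ on $\mathcal P(L)$. The same holds for $HV_TH^\top$, where $H=\gamma(0)^{-1}(-r\mid I_K)$.

**Lemma 6.1** *If $\alpha\in\Theta$ and $\|\alpha\|_1$, $E\varepsilon_1^8$ and $\sigma^{-2}$ are bounded, then*
$$\big\|\sqrt T(\hat r-r)-\sqrt TH(\hat\gamma-E\hat\gamma)\big\|_{L^2}\le CT^{-1/2}.$$

**Proof:** Write $W=\sqrt T(\hat\gamma-E\hat\gamma)=\sum_{s,u}a_{su}(\varepsilon_s\varepsilon_u-E\varepsilon_s\varepsilon_u)$, with vectors $a_{su}=a_{us}$. The sums $w_s=\sum_u|a_{su}|$ satisfy
$$w_s\le CT^{-1/2},\qquad\sum_sw_s\le CT^{1/2}. \tag{6.2}$$
The martingale differences of $W$ are $D_s=a_{ss}(\varepsilon_s^2-\sigma^2)+2\varepsilon_s\sum_{u<s}a_{su}\varepsilon_u$. Burkholder's inequality gives $\|W\|_{L^4}^2\le C\sum_sw_s^2\le C$. Also $|E\hat\gamma-\gamma|\le C/T$. Since $|\hat r_h|\le1$, the identities
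$$\hat r-r-H(\hat\gamma-\gamma)=(\hat r-r)\Big(1-\frac{\hat\gamma(0)}{\gamma(0)}\Big),$$
$$\gamma(0)(\hat r_h-r_h)=\hat\gamma(h)-\gamma(h)-\hat r_h(\hat\gamma(0)-\gamma(0))$$
bound the remainder by $C|\hat\gamma-\gamma|^2$. ∎

The next proof adapts the interpolation method of Bonis (2020).

**Lemma 6.2** *Uniformly on $\mathcal P(L)$,*
$$d_2\big(\mu_T,\mathcal N(0,V_T)\big)+d_2\big(\nu_T,\mathcal N(0,HV_TH^\top)\big)\le CT^{-1/2}\log T.$$

**Proof:** By Lemma 6.1 it suffices to treat $W$. Multiply it by $V_T^{-1/2}$, which preserves (6.2).

Obtain $W^{(s)}$ by replacing $\varepsilon_s$ by an independent copy $\varepsilon'_s$. Put $\Delta_s=W-W^{(s)}$ and $S=\sum_sD_s\Delta_s^\top$. Since $D_s=E(\Delta_s\mid\varepsilon_u,u\le s)$, we have $ES=I$. Resampling $(\varepsilon_j,\varepsilon_j')$ changes $S$ in $L^2$ by at most $C(w_j^2+\sum_s|a_{sj}|w_s)\le CT^{-1/2}w_j$. The Efron–Stein inequality and (6.2) yield
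$$\|S-I\|_{L^2}\le CT^{-1/2},\qquad\sum_s\big\||D_s||\Delta_s|^2\big\|_{L^2}\le C\sum_sw_s^3\le CT^{-1/2}. \tag{6.3}$$

Let $Z$ be an independent standard normal vector and $W_t=e^{-t}W+\sqrt{1-e^{-2t}}Z$. Define $W_t^{(s)}$ likewise, and put $\lambda=(e^{2t}-1)^{-1/2}$. By Otto and Villani (2000, Lemma 2), cf. Bonis (2020, (11)),
$$d_2(\mathcal L(W_{1/T}),\mathcal L(Z))\le\int_{1/T}^\infty I_t^{1/2}\,dt.$$
Here $I_t$ is the Fisher information of $W_t$ relative to $Z$. Thus $I_t^{1/2}$ is the supremum of $E[W_t\cdot f(W_t)-\operatorname{div}f(W_t)]$ over smooth compactly supported vector fields with $E|f(W_t)|^2\le1$.

Gaussian integration by parts and $E[D_s\cdot f(W_t^{(s)})]=0$ turn this expectation into
$$e^{-t}E[(W-\lambda Z)\cdot f(W_t)]=e^{-t}\Big(\lambda E[f(W_t)\cdot(S-I)Z]+\sum_sE[D_s\cdot R_s]\Big),$$
where $R_s=(1-y\cdot Z)f(W_t)-f(W_t^{(s)})$ and $y=\lambda\Delta_s$.

On $\{|y|\le1\}$, a shift of $Z$ allows us to replace $f(W_t^{(s)})$ by $f(W_t)e^{-y\cdot Z-|y|^2/2}$, and
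$$E_Z\big(1-y\cdot Z-e^{-y\cdot Z-|y|^2/2}\big)^2=e^{|y|^2}-1-|y|^2\le|y|^4.$$
On $\{|y|>1\}$ we bound the two terms of $R_s$ separately, using that $W_t^{(s)}$ and $W_t$ have the same law. In both cases the Cauchy–Schwarz inequality bounds the contribution to $E[D_s\cdot R_s]$ by $C\||D_s||y|^2\|_{L^2}$.

By (6.3), $I_t^{1/2}\le Ce^{-t}(\lambda+\lambda^2)T^{-1/2}$. Integrate, and note that $\|W-W_{1/T}\|_{L^2}\le CT^{-1/2}$. ∎

Parts (ii) of Theorems 3.1 and 4.1 follow from parts (i) by the next lemma.

**Lemma 6.3** *Let $F=F_0$, let $d$ be $d_2$ or $d_*$, and let $\lambda_T$ be $\mu_T$, $\nu_T$ or a marginal. Fix a procedure $\hat\lambda_T$ and a positive sequence $x_T$. Suppose that for each nonempty open $\mathcal O$ there is $c_*>0$ with*
$$\limsup_T\sup_{\alpha\in\mathcal O}\mathbb P_\alpha\{d(\hat\lambda_T,\lambda_T)\ge c_*x_T\}\ge\tfrac12.$$
*If $0<\epsilon_T=o(x_T)$, then for generic $\alpha$ the error is not $O_P(\epsilon_T)$.*

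**Proof:** Write each innovation as a standard normal variable plus an independent random sign. Given the signs, the data are Gaussian with a nonsingular covariance matrix. Their mean and covariance are continuous in $\alpha$, uniformly in the signs. For fixed $T$, the law of the data is therefore continuous in total variation. Coupling through the same innovations shows that $\lambda_T$ is $d_2$-continuous in $\alpha$.

It follows that the sets
$$\big\{\alpha:\ \mathbb P_\alpha\{d(\hat\lambda_T,\lambda_T)>j\epsilon_T\}>\tfrac13\text{ for some }T\ge j\big\},\qquad j\in\mathbb N,$$
are open. They are dense by assumption. Since $\Theta$ is an open subset of a complete metric space, Baire's theorem applies to their intersection. ∎

### 6.2 Proof of Theorem 3.1 (i)

Choose a polynomial $\alpha^0\in\mathcal O$ with nonzero first autocovariance. Choose $\delta>0$ so that $\alpha^0+\delta z^{10T}\in\mathcal O$ for all $T$. Under this filter the data have the same law as a stretch of the fixed process
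$$Y_t=\sum_j\alpha_j^0\varepsilon_{t-j}+\delta\varepsilon_t',$$
where $\varepsilon'$ is an independent copy of $\varepsilon$.

Let $r\ne0$ be the first autocorrelation of $Y$, and take $c=(-r,1,0,\dots,0)$. Denote the first term of (6.1) by $w_T$. By definition of $r$, we have $\sum_j\alpha_j^0\alpha_{j+1}^0-r\sum_j(\alpha_j^0)^2=r\delta^2$. Each of the two summands of $Y$ thus contributes $\kappa r^2\delta^4+o(1)$ to the second term, and
$$c^\top V_Tc=w_T-4r^2\delta^4+o(1). \tag{6.4}$$

We now compute the bootstrap variance. The spectral density of $Y$ is a positive trigonometric polynomial. It equals $\tilde\sigma^2|\tilde\alpha|^2/(2\pi)$ for some polynomial $\tilde\alpha\in\Theta$.

By finite dependence, the matrix $(T^{-1}\sum_{t=1}^TY_{t-i}Y_{t-j})_{0\le i,j\le p_{\max}}$ differs from its mean by $O_P(p_{\max}/\sqrt T)$ in Frobenius norm. The eigenvalues of the mean are bounded away from $0$ and $\infty$. Uniformly in $p\le p_{\max}$, the least squares coefficients therefore differ from the best linear prediction coefficients by $O_P(p_{\max}^{3/2}/\sqrt T)=o_P(1)$ in $\ell_1$.

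By Baxter (1962, Theorem 2.2), the prediction error filters converge in $\ell_1$ to $1/\tilde\alpha$ as $p\to\infty$. Inversion is continuous in $\ell_1$. Hence the fit is causal with probability tending to one, and its moving average filter satisfies $\|\hat\alpha-\tilde\alpha\|_1=o_P(1)$.

The same matrix bound shows that the mean square of the residuals tends to $\tilde\sigma^2$. Their mean is $O_P(\sqrt{p_{\max}/T})$, and their eighth empirical moment is $O_P(1)$ by Minkowski's inequality.

Apply (6.1) to $X^*$. Its autocovariances converge in $\ell_1$ to those of $Y$, so the first term is $w_T+o_P(1)$. The expression $T^{-1}\sum_s(v_s^\top Bv_s)^2$ is Lipschitz in the filter on $\ell_1$-balls, uniformly in $T$. At $\tilde\alpha$ it tends to $(\sum_j\tilde\alpha_j\tilde\alpha_{j+1}-r\sum_j\tilde\alpha_j^2)^2=0$. Consequently
$$c^\top V_T^*c=w_T+o_P(1).$$

Compare this with (6.4). The $d_2$-distance of two laws on the line is at least the difference of their standard deviations, which proves the assertion for $\mu_T$. For $\nu_T$, apply Lemma 6.1 to $X$ and, conditionally, to $X^*$. ∎

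### 6.3 Proof of Theorem 4.1 (i)

In this subsection put
$$m=\lceil(10^5\,T/\log T)^{1/3}\rceil,\qquad b=4/m,\qquad\theta=T/m^4,\qquad n=2T.$$
Sums over $t$ and $u$ run over $\{1-T,\dots,T\}$ unless stated otherwise.

Draw $k_1,\dots,k_m$ independently and uniformly from the integers in $(T/4,T/2]$, of which there are at least $T/5$. Draw independent signs $\chi_i$, and put $\beta(z)=m^{-1}\sum_i\chi_iz^{k_i}$. Call $\beta$ *good* if

- the $k_i$ are distinct;
- every nonzero integer has at most six representations $k_i-k_j$;
- $|\beta(z)|^2\le m^{-1}\log^2T$ for $|z|=1$.

These conditions hold with probability tending to one. The first follows from $m^2/T\to0$. For distinct lags, seven representations of one integer include four with disjoint index pairs. This has probability at most $T(5m^2/T)^4\to0$. The third condition follows from Hoeffding's inequality at $T^2$ equidistant points, together with $|\beta'(z)|\le T$.

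Let $\xi_t,\xi_t',\xi_t''$ be standard normal variables and $\eta_t,\eta_t'$ random signs, all independent of each other and of $\beta$. Put
$$\mathcal S=(\xi_s+\xi_s',\ \eta_s+\eta_s')_{s\in\mathbb Z},\qquad D_s=\xi_s+\eta_s-\xi_s'-\eta_s',\qquad Z_t=\frac1m\sum_i\chi_iD_{t-k_i}.$$

**Lemma 6.4** *The law of $(\mathcal S,(\xi_t''+Z_t)_{t=1-T}^T)$ is within $o(1)$ in total variation of $\mathcal L(\mathcal S)\otimes\mathcal N(0,1+b)^{\otimes n}$. The same is true if $Z_t$ is replaced by $\sqrt{2/m}\,\varepsilon_t$, for an independent i.i.d. sequence $\varepsilon_t\sim F_0$.*

**Proof:** Let $\phi_x$ be the $\mathcal N(0,x)$ density and $\varrho=(1+b)/(1+2b)$. Integration and Taylor expansion give
$$\int\frac{\phi_1(y-z)\phi_1(y-z')}{\phi_{1+b}(y)}\,dy=\frac{1+b}{\sqrt{1+2b}}\exp\Big(\varrho zz'-\frac{1-\varrho}2(z^2+z'^2)\Big), \tag{6.5}$$
$$\log\frac{1+b}{\sqrt{1+2b}}-(1-\varrho)b+\frac{\varrho^2b^2}2=O(b^4). \tag{6.6}$$

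For the second assertion, divide by $\sqrt{1+2/m}$. We then compare $\xi+\sqrt{b'}\eta$ with $\mathcal N(0,1+b')$, where $b'=2/(m+2)$. By (6.5), (6.6) and $\cosh x\le e^{x^2/2}$, the $\chi^2$-divergence per coordinate is $O(m^{-4})$. This suffices, since $T/m^4\to0$.

We prove the first assertion in four steps.

*(a) Conditioning.* Given $\mathcal S$, the $D_s$ are independent and symmetric, with variances $\zeta_s=2+4\cdot1\{\eta_s\ne\eta_s'\}$. Their fourth cumulants are nonpositive, and $E(e^{xD_s}\mid\mathcal S)\le e^{x^2\zeta_s/2}$.

The variables $\bar\zeta_s=\zeta_s-4$ are i.i.d. and uniform on $\{-2,2\}$. By Azuma's inequality, with probability tending to one,
$$\Big|\sum_t\bar\zeta_{t-k}\Big|+\Big|\sum_t\bar\zeta_{t-k}\bar\zeta_{t-k'}\Big|\le\sqrt T\log T\quad\text{for all }k\ne k'\text{ in }(T/4,T/2]. \tag{6.7}$$
We condition on such an $\mathcal S$. All bounds below are uniform in it.

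For good $\beta$ let $\Sigma$ be the conditional covariance matrix of $Z$. Then
$$\Sigma_{tt}=b+m^{-2}\sum_i\bar\zeta_{t-k_i},\qquad\|\Sigma\|_{\rm op}\le6m^{-1}\log^2T.$$
Thus $|Z|^2$ has mean $nb+O(m^{-1}\sqrt T\log T)$ and variance at most $2\operatorname{tr}\Sigma^2=T^{1/3+o(1)}$. The event
$$\mathcal A=\{\beta\text{ is good},\ |Z|^2\ge nb-T^{1/4}\}$$
therefore has probability $1-o(1)$.

*(b) The second moment.* Put
$$\ell(y)=E\Big[1_{\mathcal A}\prod_t\frac{\phi_1(y_t-Z_t)}{\phi_{1+b}(y_t)}\Big].$$
Under $Q=\mathcal N(0,1+b)^{\otimes n}$ we have $E_Q\ell=1-o(1)$. It suffices to show $E_Q\ell^2\le1+o(1)$.

From now on primes denote a conditionally independent copy of $(\beta,D,Z)$. By (6.5), (6.6) and $(1-\varrho)T^{1/4}\to0$,
$$E_Q\ell^2\le(1+o(1))\,e^{-n\varrho^2b^2/2}\,E\big[1\{\beta,\beta'\text{ good}\}\,e^{\varrho Z\cdot Z'}\big].$$
Fix good $\beta,\beta'$. Averaging $e^{\varrho Z\cdot Z'}$ over $D$ gives at most $\exp(\varrho^2Z'^\top\Sigma Z'/2)$, which is its value for Gaussian $Z$. With $Z$ replaced by that Gaussian vector, we may treat $D'$ in the same way. The result is
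$$\det(I-\varrho^2\Sigma\Sigma')^{-1/2}\le\exp\Big(\frac{\varrho^2}2\operatorname{tr}\Sigma\Sigma'+n\big(6m^{-1}\log^2T\big)^4\Big).$$
The last term in the exponent tends to zero.

*(c) The trace.* Let $\mathcal D=\{k_i-k_j:i\ne j\}$, and let $U_0$ count the $k_j'$ which belong to $\{k_1,\dots,k_m\}$. By (6.7),
$$\sum_t\Sigma_{tt}\Sigma'_{tt}\le nb^2+8\theta U_0+o(1).$$
The off-diagonal part of the trace is
$$R=\sum_{i\ne j}\chi_i'\chi_j'w_{ij},\qquad w_{ij}=m^{-2}\sum_{t\ne u,\ t-u=k_i'-k_j'}\Sigma_{tu}\,\zeta_{t-k_i'}.$$
For $t\ne u$, goodness of $\beta$ gives $|\Sigma_{tu}|\le36m^{-2}1\{t-u\in\mathcal D\}$. Hence
$$|w_{ij}|\le432\,\theta\,1\{k_i'-k_j'\in\mathcal D\}.$$

We now drop the restriction on $\beta'$. By the Cauchy–Schwarz inequality, it remains to show that $Ee^{8\theta U_0}\to1$ and $Ee^{|R|}\to1$, uniformly in good $\beta$. The first expectation is at most $\exp(5m^2(e^{8\theta}-1)/T)$, which tends to one.

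*(d) Coinciding differences.* Put
$$N_i=\#\{j<i:k_i'-k_j'\in\mathcal D\},\qquad U=\sum_iN_i,\qquad j_0=\lceil T^{1/4}\rceil.$$
On $\{U\le2mj_0\}$ we have $\sum w_{ij}^2\le C\theta^2mj_0\to0$. The $w_{ij}$ do not depend on the signs $\chi'$. The Hanson–Wright inequality therefore gives $E_{\chi'}e^{|R|}\to1$, uniformly on this event.

Given $k_1',\dots,k_{i-1}'$, the mean of $N_i$ is at most $5m^3/T$. If $U>2mj$, then at least $j$ of the $N_i$ exceed $j$. Repeated use of Markov's inequality yields, for $j\ge j_0$,
$$\mathbb P\{U>2mj\}\le\binom mj\Big(\frac{5m^3}{Tj}\Big)^j\le\Big(\frac{5em^4}{Tj^2}\Big)^j\le T^{-j/7}.$$
Since $|R|\le864\,\theta U$ and $\theta m\le10^{-5}\log T$,
$$E\big[e^{|R|};U>2mj_0\big]\le\sum_{j\ge j_0}e^{1728\,\theta m(j+1)}T^{-j/7}\le\sum_{j\ge j_0}T^{-j/10}\to0 .\qquad∎$$

We can now construct the processes. Choose a polynomial $\alpha^0\in\mathcal O$. In the case of $\hat r_h$, take it with nonzero autocovariance at lag $h$, and take $K\ge h$. Choose $\delta>0$ so small that the closed ball of radius $5\delta$ around $\alpha^0$ lies in $\mathcal O$ and, with $F=F_0$, in some $\mathcal P(L)$. The filters
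$$\alpha^\beta=\alpha^0+\delta\big[z^{10T}+z^{20T}(1+\beta(z))+z^{30T}(1-\beta(z))\big],$$
$$\alpha^\circ=\alpha^0+\delta\big[z^{10T}+z^{20T}+z^{30T}+\sqrt{2/m}\,z^{40T}\big]$$
belong to this ball.

On the observation window, the summands of each filter use disjoint sets of innovations. Under $\alpha^\beta$ the data can therefore be represented as
$$\sum_j\alpha_j^0\varepsilon_{t-j}+\delta\big[\eta_t''+(\xi_t+\xi_t'+\eta_t+\eta_t')+\xi_t''+Z_t\big],$$
with further independent signs $\eta''_t$. Under $\alpha^\circ$, the term $Z_t$ is replaced as in the second assertion of Lemma 6.4. Consequently
$$\big\|E(\mathbb P_{\alpha^\beta}\mid\beta\text{ good})-\mathbb P_{\alpha^\circ}\big\|_{TV}\to0. \tag{6.8}$$

Next we compare (6.1) under $\alpha^\circ$ and under $\alpha^\beta$ for good $\beta$. Take $c=e_0$ or $c=(e_h-r_he_0)/\gamma(0)$, according to the statistic. In both cases $c_0$ is bounded away from zero.

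The terms linear in $\beta$ cancel in the autocovariances. The two matrices $\Gamma$ thus have equal diagonals, and their other entries differ by $O(m^{-2})$. Their absolute row sums are bounded. So both the vector $c$ and the first term of (6.1) change by $O(m^{-2})$, and we may use the same $c$ for both filters.

Consider the sum in the second term of (6.1). The group of coefficients at $40T$ contributes $O(T/m^2)$. Under $\alpha^\circ$, each of the groups at $20T$ and $30T$ contributes $c_0^2\delta^4T$. Under $\alpha^\beta$, each of these two groups contains, for $u=1,\dots,T$, a column $v$ with
$$v^\top Bv=c_0\delta^2\big(1+m^{-2}\#\{i:u+k_i\le T\}\big)+O(m^{-2}).$$
Since $\sum_i(T-k_i)\ge mT/2$, each contributes at least $c_0^2\delta^4T(1+1/m)-O(T/m^2)$. With $\kappa=-2$ we obtain
$$c^\top V_T(\alpha^\circ)c-c^\top V_T(\alpha^\beta)c\ge4c_0^2\delta^4/m-O(m^{-2}).$$

By Lemma 6.2,
$$\int e^{-x^2/2}\lambda_T(dx)=(1+c^\top V_Tc)^{-1/2}+O(T^{-1/2}\log T).$$
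Hence $d_*(\lambda_T(\alpha^\circ),\lambda_T(\alpha^\beta))\ge2c_*\rho_T$ for some $c_*>0$ and all good $\beta$. An estimate at distance less than $c_*\rho_T$ from the first law is at distance more than $c_*\rho_T$ from all the others. By (6.8), the error probability under $\alpha^\circ$ and the average error probability under $\alpha^\beta$ add up to at least $1-o(1)$. ∎

### 6.4 Proof of Theorem 5.1

We return to the notation of Section 2 and assume only (2.1). Now $v_s=(\alpha_{t-s})_{t=1}^N$. With $M=\sum_s(v_s\otimes v_s)(v_s\otimes v_s)^\top$ we have
$$\operatorname{Var}\Big(\sum_{t=1}^NX_t^2\Big)=2\|\Gamma\|_F^2+\kappa\operatorname{tr}M. \tag{6.9}$$

We need a concentration inequality. For a tensor $A$ with $d$ indices and a partition $\mathcal J$ of $\{1,\dots,d\}$, let $\|A\|_{\mathcal J}$ be the supremum of $\langle A,\bigotimes_{I\in\mathcal J}x^{(I)}\rangle$. Here each $x^{(I)}$ is a tensor of Euclidean norm one in the positions $I$.

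Let $f$ be a polynomial of degree at most four in independent, uniformly sub-Gaussian variables. Theorem 1.4 of Adamczak and Wolff (2015) states that, for $q\ge2$,
$$\|f-Ef\|_{L^q}\le C\sum_{d=1}^4\sum_{\mathcal J}q^{|\mathcal J|/2}\,\|E\,\mathbf D^df\|_{\mathcal J}. \tag{6.10}$$
A deviation exceeding $e$ times the right side has probability at most $e^{-q}$.

The map from innovations to observations has operator norm at most $L$. Hence (6.10) also holds for polynomials in $X_1,\dots,X_T$, with derivatives taken in these variables. Infinite filters are handled by truncation and Fatou's lemma.

**The preliminary estimates.** Let $f$ be one of the sums of $n'\ge T/m$ products in Step 1. Its expected derivatives have $O(n')$ nonzero entries, all bounded. Only boundedly many of them remain when one index is fixed. Their Euclidean norms are thus $O(\sqrt{n'})$, and all other partition norms are $O(1)$ by Schur's test.

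Use (6.10) with $q=4\log T$. For $C_0$ large enough, with probability at least $1-1/T$ every average is within its threshold of its mean. On this event the error after soft thresholding is at most twice the threshold, and at most the modulus of the true value.

Put $\mathsf E=\tilde\Gamma-\Gamma$ and $\mathsf E_3=\tilde\Lambda-\Lambda$. Regarded as sequences indexed by their lags,
$$\mathsf E\text{ and }\mathsf E_3\text{ have }\ell_1\text{-norm at most }C\text{ and }\ell_\infty\text{-norm at most }C/m. \tag{6.11}$$
Every average in row $a$ of $\tilde\Gamma$ has at least $d_a=\min(a,N+1-a)$ terms, and the average at lag $k$ has more than $N-k$ terms. Therefore
$$(\mathsf E^2)_{aa}\le C\sqrt{\log T/d_a},\qquad\big|\|\tilde\Gamma\|_F^2-\|\Gamma\|_F^2\big|\le C\sqrt{T\log T}. \tag{6.12}$$

**Lemma 6.5** *Let $1\le n\le m$ be an integer and $\tau\ge T$. Consider a deterministic family of at most $T^{5n}$ symmetric operators $\Pi$ which vanish on antisymmetric tensors and satisfy*
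$$0\le\Pi\le I,\qquad\operatorname{tr}\Pi\le\tau,\qquad\Pi\le\operatorname{diag}(g(a,b)).$$
*Here $g$ may depend on $\Pi$, and is symmetric and nonnegative with row sums at most $n$. With probability at least $1-C/T$, all members of the family satisfy*
$$|\Phi(\Pi)-\kappa\operatorname{tr}(\Pi M)|\le C\big(\sqrt{\tau n}\,\log T+n^2\log^2T\big).$$

**Proof:** Write $p=\operatorname{sym}\Pi$, and let $\boxtimes$ denote the Kronecker product of matrices. For symmetric matrices $A,B$,
$$\langle p,A\otimes B\rangle=\tfrac13\langle A,\Pi B\rangle+\tfrac23\operatorname{tr}\Pi(A\boxtimes B). \tag{6.13}$$
For $A\ge0$ the diagonal bound gives $\operatorname{tr}\Pi(A\boxtimes I)\le n\operatorname{tr}A$. The Cauchy–Schwarz inequality for the trace, used in two ways, yields
$$|\operatorname{tr}\Pi(A\boxtimes B)|^2\le\operatorname{tr}\Pi(A^2\boxtimes I)\cdot\operatorname{tr}\Pi(I\boxtimes B^2)\le n^2\|A\|_F^2\|B\|_F^2, \tag{6.14}$$
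$$|\operatorname{tr}\Pi(A\boxtimes B)|^2\le\operatorname{tr}\Pi\cdot\operatorname{tr}\Pi(A^2\boxtimes B^2)\le\tau\sum_{a,b}g(a,b)(A^2)_{aa}(B^2)_{bb}. \tag{6.15}$$
The contraction of $\Pi$ with a unit vector $x$ in any one position has squared norm $\operatorname{tr}\Pi^2(xx^\top\boxtimes I)\le n$.

It follows that $\|p\|_{\mathcal J}$ is at most $\sqrt\tau$, $n$, $\sqrt n$ and $1$ for partitions with one, two, three and four blocks, respectively. For a partition into a singleton and a triple it is at most $\sqrt n$.

Let $\Phi_0$ be (2.3) with the true $\Gamma$ and $\Lambda$. Its mean is the pairing of $p$ with the fourth cumulant tensor $\kappa\sum_sv_s^{\otimes4}$, that is, $\kappa\operatorname{tr}(\Pi M)$. Direct differentiation shows that its expected derivatives of orders one, two and three vanish. Its fourth derivative is $24p$. Put $q=10n\log T$. By (6.10), outside an event of probability $e^{-q}$,
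$$|\Phi_0-\kappa\operatorname{tr}(\Pi M)|\le C\big(\sqrt{q\tau}+qn+q^{3/2}\sqrt n+q^2\big),$$
which is of the required size.

It remains to bound
$$\Phi-\Phi_0=-6\langle p,\mathsf E\otimes(\mathbf X^{\otimes2}-\Gamma)\rangle-4\langle p,\mathsf E_3\otimes\mathbf X\rangle+3\langle p,\mathsf E\otimes\mathsf E\rangle. \tag{6.16}$$
The set $\{x:\|x\|_1\le1,\ \|x\|_\infty\le1/n\}$ is the convex hull of the vectors with $n$ entries $\pm1/n$ and all other entries zero. By (6.11) and linearity, it suffices to bound the first two terms of (6.16) for these deterministic lag sequences. There are at most $T^{3n}$ of each kind.

Such a sequence defines a symmetric Toeplitz matrix $A$ with $\|A\|_{\rm op}\le2$ and $(A^2)_{aa}\le2/n$. By (6.13) and (6.15), the matrix $\langle p,A\otimes\cdot\,\rangle$ has Frobenius norm at most $C\sqrt\tau$. Its operator norm is at most $\sqrt{2T/n}+2n$, because $|\operatorname{tr}\Pi(A\boxtimes xx^\top)|\le2n$ for unit $x$. So (6.10) bounds the first term by
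$$C\big(\sqrt{q\tau}+q\sqrt{T/n}+qn\big).$$

The corresponding tensor $A_3$ with three indices has Euclidean norm at most $\sqrt{T/n}$. The vector $\langle p,A_3\otimes\cdot\,\rangle$ thus has norm at most $\sqrt T$, and (6.10) bounds the second term by $C\sqrt{qT}$. Both bounds are of the required size. The exceptional events introduced in this proof have total probability at most $3T^{8n}e^{-q}\le3/T^2$.

Finally, (6.12), (6.13) and (6.15) give
$$|\langle p,\mathsf E\otimes\mathsf E\rangle|\le\|\mathsf E\|_F^2+\Big(\tau n\sum_a(\mathsf E^2)_{aa}^2\Big)^{1/2}\le C\sqrt{T\log T}+C\sqrt{\tau n}\,\log T.\qquad∎$$

**Lemma 6.6** *With probability tending to one, uniformly under (2.1), the operators $\Pi$ of all skeletons satisfy $|\Phi(\Pi)-\kappa\operatorname{tr}(\Pi M)|\le CT/m$.*

**Proof:** Put $G_{\ge l}=\sum_{k=l}^JG_k$, with $G_{\ge J+1}=0$. Then $\Pi=\sum_{l=0}^J\Pi_l$, where
$$\Pi_l=(I+G_{\ge l+1})^{-1}-(I+G_{\ge l})^{-1}.$$
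We have $0\le\Pi_l\le I$ and $\Pi_l\le G_{\ge l}$. Moreover $\operatorname{tr}\Pi_l\le\operatorname{rank}G_l\le2^lT$.

By the Cauchy–Schwarz inequality, $M(\varphi)$ is bounded by the diagonal operator with entries $\|\varphi\|_1^2\sum_u|\varphi_u(a)\varphi_u(b)|$. These entries have row sums at most $\|\varphi\|_1^4$. Hence $G_{\ge l}$ has a diagonal bound with row sums at most
$$\sum_{k\ge l}\omega_k2^k(2L2^{-k})^4\le m3^{-l}=:n_l.$$

The operator $\Pi_l$ depends only on the $\varphi^i$ with $i\ge2^l$. Together they have at most $3n_l/2$ nonzero values. Each value and its position can be chosen in at most $T^3$ ways, so there are at most $T^{5n_l}$ operators $\Pi_l$.

Apply Lemma 6.5 for each $l$. Since $\Phi$ is linear in $\Pi$, the total error is at most
$$C\sum_l\big(\sqrt{Tm(2/3)^l}\,\log T+9^{-l}m^2\log^2T\big)\le CT/m,$$
where we used $m^3\log^2T\le T$. ∎

**Lemma 6.7** *Some skeleton satisfies $\operatorname{tr}((I-\Pi)M)\le CT/m$.*

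**Proof:** Write $s=u-kN$ with $1\le u\le N$ and $k\ge0$. This represents $M$ as the sum of the operators $M(\psi)$ for the functions $\psi(j)=\alpha_{j+kN}$, $|j|<N$. Their $\ell_1$-norms add up to at most $2L$. Arrange them as $\psi^1,\psi^2,\dots$ by decreasing norm, so that $\|\psi^i\|_1\le2L/i$.

Since $\operatorname{tr}M(\psi)\le T\|\psi\|_1^4$, the indices $i\ge2^{J+1}$ contribute at most $CT8^{-J}\le CT/m$.

For $2^l\le i<2^{l+1}$, $l\le J$, obtain $\varphi^i$ by keeping the $m6^{-l}$ values of $\psi^i$ of largest modulus and rounding them towards zero. This defines a skeleton, and $\|\psi^i-\varphi^i\|_2^2\le C(6/4)^l/m$. Consequently
$$|\psi_u^i\otimes\psi_u^i-\varphi_u^i\otimes\varphi_u^i|^2\le C(6/16)^l/m.$$
Using $0\le I-\Pi\le(I+G_l)^{-1}\le I$, we bound the contribution of level $l$ by
$$C\,\frac Tm\Big(\frac34\Big)^l+\frac2{\omega_l}\operatorname{tr}\big((I+G_l)^{-1}G_l\big)\le C\,\frac Tm\Big(\frac34\Big)^l.$$
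Here the last trace is at most $\operatorname{rank}G_l\le2^lT$. Now sum over $l$. ∎

We can now finish the proof. Every skeleton satisfies $0\le\operatorname{tr}(\Pi M)\le\operatorname{tr}M$. Compare $\hat\Pi$ with the skeleton of Lemma 6.7. On the event of Lemma 6.6 this gives
$$|\kappa|\operatorname{tr}M\ge|\kappa|\operatorname{tr}(\hat\Pi M)\ge|\Phi(\hat\Pi)|-CT/m\ge|\kappa|\operatorname{tr}M-C'T/m.$$
Another application of Lemma 6.6 yields $|\Phi(\hat\Pi)-\kappa\operatorname{tr}M|\le CT/m$. By (6.9) and (6.12), $\hat v$ is within $C/m$ of $N^{-1}\operatorname{Var}(\sum_{t=1}^NX_t^2)$.

The autocovariances $2\gamma(k)^2+\kappa\sum_j\alpha_j^2\alpha_{j+k}^2$ of $X_t^2$ have bounded $\ell_1$-norm. Replacing $N$ by $T$ therefore changes this normalized variance by at most $C(1-N/T)\le C/m$.

Now let the process belong to $\mathcal P(L)$. In Step 4, the sum of squares of the filtered series differs from $Tc^\top\hat\gamma$ by boundedly many products. The corresponding normalized variances differ by $O(T^{-1/2})$. Hence $\|\hat V-V_T\|_F\le C/m$ with probability tending to one, uniformly on $\mathcal P(L)$. By Lemma 6.1 and Chebyshev's inequality, the same bound holds for $\|\hat H-H\|_F$.

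For covariance matrices bounded away from zero,
$$d_2(\mathcal N(0,V),\mathcal N(0,V'))\le\|V^{1/2}-V'^{1/2}\|_F\le C\|V-V'\|_F.$$
Together with Lemma 6.2 this proves the bound in $d_2$.

Finally, the Kolmogorov distance between two normal marginals here is also $O(1/m)$. The Kolmogorov distance from any law to a law with bounded density is at most $\inf_{x>0}(Cx+d_2^2/x^2)\le Cd_2^{2/3}$. By Lemma 6.2, the normal approximation therefore contributes $O((\log^2T/T)^{1/3})$. ∎
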